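# Learning in Online MDPs with Real Durations: What Is the Price of Having No Period?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandrasekaran and Tewari showed that communicating MDPs with adversarial losses and full information can be learned with $O(\sqrt T)$ regret. Their learner catches a policy exactly in phase, which is possible because all cycle lengths are multiples of a common period. What happens if actions take real amounts of time and there is no common period?

We show that the answer depends on Diophantine approximation. For deterministic transitions, the growth exponent of the minimax regret is exactly $\max\{1/2,\ \omega/(1+\omega)\}$, where $\omega$ is the exponent of simultaneous approximation of the ratios of the cycle lengths. Every exponent in $[1/2,1]$ occurs with two states and two actions. Almost all durations give $\Theta(\sqrt T)$, although exact catching is impossible, while the unit square with its diagonals forces $\Omega(\sqrt{T\log T})$. For stochastic transitions with a do-nothing action and algebraic durations, the regret is at most $T^{2/3+o(1)}$, and a four-state example has regret $\Theta(T^{2/3})$.

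## 1 Introduction

We consider an agent that moves through a known finite Markov decision process while an oblivious adversary assigns losses. The agent sees all past losses and competes with the best stationary policy in hindsight. In a communicating MDP, a policy may circle forever without forgetting when it started. The adversary can time the losses to this motion, so an agent that wants the losses of a policy must be in the right place at the right time.

Chandrasekaran and Tewari (2021) meet this requirement by *catching* policies. They run an experts algorithm that rarely switches, and after each switch they take a detour that ends exactly in step with the new policy. With deterministic transitions, the detour exists because the cycle lengths have a greatest common divisor, all of whose large multiples are lengths of closed walks.

This argument is sensitive to the assumption that every action takes one unit of time. Consider a robot that travels at unit speed between the four corners of a rectangle, along sides and diagonals. Unless these lengths are commensurable, the cycles have no common divisor, and a robot that falls out of step with a policy may never be exactly in step again. We ask whether this affects the regret.

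The answer depends on the rectangle. The minimax regret is $\Theta(\sqrt T)$ for the $3\times4$ rectangle and for the $1\times\sqrt2$ rectangle. It is $\Omega(\sqrt{T\log T})$ for the unit square. Table 1 gives the general picture.

| Transitions | Durations | Minimax regret |
|---|---|---|
| Deterministic | all equal | $\Theta(\sqrt T)$ (known) |
| Deterministic | incommensurable cycle lengths | exponent $\max\{\frac12,\frac{\omega}{1+\omega}\}$ |
| Deterministic | Lebesgue-almost all | $\Theta(\sqrt T)$ |
| Deterministic | unit square with diagonals | between $\sqrt{T\log T}$ and $\sqrt T\log T$ |
| Stochastic, do-nothing action | all equal | $O(\sqrt T)$ (known) |
| Stochastic, do-nothing action | algebraic | at most $T^{2/3+o(1)}$, and $\Theta(T^{2/3})$ occurs |

*Table 1: Dependence on the horizon, with full information and known dynamics.*

### 1.1 Our Contributions

Our main result (Theorem 4.1) determines the growth exponent of the minimax regret for every communicating deterministic MDP with real durations and at least two states and two actions.

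For the upper bound we replace catching by *shadowing*: the agent stays close to a policy for $L$ units of time at a cost $f(L)$ that may grow with $L$. If $f(L)=L^a$, the usual analysis with $n$ switches gives regret $T/n+nf(T/n)$, which is at best of order $T^{1/(2-a)}$. We give a variant of Hedge whose regret is $O(\sqrt T)$ for every $a<1/2$ and $O(T^a)$ for every $a>1/2$ (Theorem 4.5).

The unit square lies at the threshold $a=1/2$, and we prove that $O(\sqrt T)$ regret is impossible there (Theorem 4.3). Finally, we show that with stochastic transitions a fair coin and the number $\sqrt2$ suffice to force $T^{2/3}$ regret, which is the largest exponent possible for algebraic durations with a do-nothing action (Theorems 5.2 and 5.3).

## 2 Related Work

Adversarial losses in MDPs were introduced by Even-Dar et al. (2009) under a mixing assumption. For deterministic MDPs with bandit feedback, Arora et al. (2012) obtained regret $T^{3/4}$ and Dekel and Hazan (2013) obtained $T^{2/3}$, an exponent that Dekel et al. (2014) showed to be optimal. The closest work to ours is Chandrasekaran and Tewari (2021), whose stochastic case was extended to bandit feedback by Dai et al. (2022). All of these papers use unit durations. We keep the architecture of Chandrasekaran and Tewari, namely an experts algorithm over policies combined with a routine for joining the chosen policy.

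MDPs with durations are semi-Markov decision processes. Regret bounds for such processes and their continuous-time relatives (Fruit and Lazaric, 2017; Gao and Zhou, 2022; Guo et al., 2026) concern the estimation of an unknown model with stochastic rewards. In particular, the $T^{2/3}$ rate of Guo et al. is a nonparametric estimation rate. We know of no earlier regret bound that depends on the arithmetic of the durations.

Experts algorithms with few switches go back to Kalai and Vempala (2005) and Geulen et al. (2010). Profiting from trends at many scales, and paying for movement out of that profit, are ideas found in Kapralov and Panigrahy (2011) and Daniely and Mansour (2019). Our anchors are play operators from the theory of hysteresis (Krasnosel'skii and Pokrovskii, 1989), and our sampling rule is that of Kleinberg and Tardos (2002). The dyadic sum in Theorem 4.5 was suggested by the condition of Maxwell and Woodroofe (2000) for stationary sequences and the maximal inequality of Peligrad and Utev (2005).

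## 3 Preliminaries

A *timed MDP* consists of finite sets $S$ and $A$ with $|S|,|A|\ge2$, a start state $s_0$, a transition kernel $P$, and real durations $\tau(s,a)\ge1$. The lower bound on $\tau$ only fixes the unit of time. The agent knows all of these.

We call a pair $(s,a)$ an *edge*. An agent that chooses $a$ in state $s$ at time $t$ *enters* this edge and occupies it during $[t,t+\tau(s,a))$. It then arrives at a state drawn from $P(s,a,\cdot)$, and this is its next *decision time*. A *walk* is a sequence of consecutive transitions of positive probability. We always assume that the MDP is communicating, meaning that there is a walk from any state to any other. Every state can then be reached in bounded expected time.

Before play, the adversary fixes a measurable loss rate $\ell:[0,T]\times S\times A\to[0,1]$. At a decision time $t$, the agent knows its own history and the restriction of $\ell$ to times before $t$. Let $e(t)$ be the edge it occupies at time $t$. Let $\Pi$ be the set of deterministic stationary policies, and let $e_\pi(t)$ be the edge occupied by $\pi\in\Pi$ when started from $s_0$ at time $0$. The minimax regret is
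$$R(T)=\inf_{\text{agents}}\ \sup_\ell\ \Big(\mathbb E\int_0^T\ell(t,e(t))\,dt-\min_{\pi\in\Pi}\mathbb E\int_0^T\ell(t,e_\pi(t))\,dt\Big).$$
For $\tau\equiv1$ this is the model of Chandrasekaran and Tewari. The function $R$ is nondecreasing, since the adversary can end with zero losses.

Positive constants $c,C$, and the constants in asymptotic notation, may depend on the timed MDP and on any fixed exponent $w$. They may change from line to line. We write $\|x\|$ for the distance from $x$ to the nearest integer.

A trajectory and its shift by at most $\varepsilon$ can occupy different edges only within $\varepsilon$ of a decision time, and decision times are at least $1$ apart. Hence, for $L\ge1$,
$$\text{a shift by at most }\varepsilon\text{ changes the edge for at most }8\varepsilon L\text{ time in an interval of length }L.\tag{1}$$

### 3.1 Preliminaries on Deterministic Timed MDPs

With deterministic transitions, the edges form a strongly connected directed multigraph. Every walk decomposes into simple cycles and a path, with the same endpoints as the walk, of fewer than $|S|$ edges. For every simple cycle, some policy reaches that cycle and then stays on it.

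List the simple cycles as $\mathcal C_0,\dots,\mathcal C_r$, where $\mathcal C_0$ has at least two edges. Such a cycle exists because $|S|\ge2$, and $r\ge1$ because $|A|\ge2$. Let $\lambda_j$ be the total duration, or *length*, of $\mathcal C_j$. The *rank* of the MDP is the dimension of the span of $\lambda_0,\dots,\lambda_r$ over $\mathbb Q$. For integers $q\ge1$, put
$$\delta(q)=\max_j\|q\lambda_j/\lambda_0\|.$$
Thus $\delta(q)$ is small when $\lambda_0/q$ is nearly a common divisor of the cycle lengths. If the rank is at least $2$, then $\delta(q)>0$ for all $q$, and we define
$$\omega=\limsup_{q\to\infty}\frac{\log(1/\delta(q))}{\log q}.$$

We use two results from number theory.

**Theorem 3.1** (Banaszczyk, 1993). *Let $\mathcal L\subset\mathbb R^d$ be a full-rank lattice whose dual has no nonzero vector of Euclidean length less than $1$. Then every point of $\mathbb R^d$ is within distance $d/2$ of $\mathcal L$.*

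**Theorem 3.2** (Roth, 1955; Schmidt, 1970). *Let $\alpha_1,\dots,\alpha_d$ be real algebraic numbers such that $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. For every $w>1/d$ there is $c>0$ such that $\max_j\|q\alpha_j\|\ge cq^{-w}$ for all $q\ge1$.*

We also use the elementary bound $\|q\sqrt2\|\ge1/(4q)$, which follows from $|2q^2-p^2|\ge1$ for integers $p$.

## 4 Deterministic Transitions

**Theorem 4.1.** *Every deterministic timed MDP satisfies $R(T)=\Omega(\sqrt T)$ and $R(T)=o(T)$. If its rank is $1$, then $R(T)=\Theta(\sqrt T)$. If its rank is at least $2$, the following hold.*

*(a) If $\inf_q q^w\delta(q)>0$, then $R(T)=O(\sqrt T)$ when $0<w<1$, and $R(T)=O(\sqrt T\log T)$ when $w=1$.*

*(b) For $w>1$, we have $R(T)=O(T^{w/(1+w)})$ if and only if $\inf_q q^w\delta(q)>0$.*

*(c) Reading $\omega/(1+\omega)$ as $1$ when $\omega=\infty$,*
$$\limsup_{T\to\infty}\frac{\log R(T)}{\log T}=\max\Big\{\frac12,\ \frac{\omega}{1+\omega}\Big\}.$$

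**Corollary 4.2.**

*(i) On every graph, $R(T)=\Theta(\sqrt T)$ for Lebesgue-almost all durations.*

*(ii) For algebraic durations, $R(T)=\Theta(\sqrt T)$ if the rank is not $2$, and $R(T)=T^{1/2+o(1)}$ if it is $2$.*

*(iii) Every growth exponent in $[1/2,1]$ occurs with two states and two actions.*

The exception for rank $2$ is necessary. Let the *unit square* be the MDP whose states are the corners of a square of side $1$, whose actions lead to the other three corners, and whose durations are the Euclidean distances.

**Theorem 4.3.** *For the unit square, $R(T)=\Omega(\sqrt{T\log T})$ and $R(T)=O(\sqrt T\log T)$.*

### 4.1 Algorithm Sketch

We treat each policy as an expert. After switching to a policy, the agent first joins it roughly. Each time the length of its stay doubles, it takes a longer detour and rejoins the policy more precisely. The next definition measures the cost of one such stage. Both the definition and the theorem after it allow stochastic transitions.

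**Definition 4.4.** A function $f\ge1$ is a *shadowing cost* if, for every policy $\pi$, time $t$, integer $L\ge1$, and history of the agent up to time $t$, there is a routine with the following property. The routine ignores the losses, and for every $\ell$ and every $t'\in[t,t+L]$, its expected loss on $[t,t')$ is at most
$$\mathbb E\int_t^{t'}\ell(u,e_\pi(u))\,du+f(L).$$

**Theorem 4.5.** *If $f$ is a shadowing cost, then*
$$R(T)\le1+33\sqrt{T(1+\ln|\Pi|)}\sum_{k\ge0:\ 2^k\le T}\frac{f(2^k)}{2^{k/2}}.$$

Exact catching corresponds to constant $f$. For growing $f$, we need an experts algorithm that pays for each stay according to its length.

### 4.2 Anchored Hedge

Suppose there are $N$ experts and $n$ rounds, with loss vectors $g_1,\dots,g_n\in[0,1]^N$ fixed in advance. We are also given prices $f_k\ge1$ for all $k\ge0$ with $2^k\le n$. A *run* is a maximal interval of rounds in which the same expert is chosen. Let $M_k$ be the number of runs of length at least $2^k$.

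Put $\Lambda=1+\ln N$, $m=\sqrt{n/\Lambda}$ and $\mathcal K=\{k\ge0:2^k\Lambda\le n\}$. For $k\in\mathcal K$, put
$$h_k=\sqrt{2^k\Lambda/n}\le1,\qquad m_k=8f_k/h_k.$$
The algorithm keeps a distribution $x_j$ and, for each $k\in\mathcal K$, a positive vector $y^k_j$ called an *anchor*. An anchor moves only when the distribution would otherwise get too far from it.

> **Algorithm 1 (Anchored Hedge).**
> Set $x_1(i)=y_1^k(i)=1/N$. Draw one infinite sequence of independent uniform points of $[N]\times[0,1]$. In round $j=1,\dots,n$:
>
> 1. Find the first point $(i,U)$ of the sequence with $U\le x_j(i)$, and choose $i_j=i$.
> 2. Observe $g_j$. Find a distribution $x_{j+1}$ and a number $\nu_j$ such that, for all $i$,
> $$m\ln\frac{x_{j+1}(i)}{x_j(i)}+\sum_{k\in\mathcal K}m_k\ln\frac{y^k_{j+1}(i)}{y^k_j(i)}=\nu_j-g_j(i),\tag{2}$$
> where $y^k_{j+1}(i)$ is the point of $[\mathrm e^{-h_k}x_{j+1}(i),\ \mathrm e^{h_k}x_{j+1}(i)]$ nearest to $y^k_j(i)$.

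Without anchors, this is Hedge with learning rate $1/m$.

The update is well defined. As a function of $x_{j+1}(i)>0$, the left side of (2) is continuous, strictly increasing and onto $\mathbb R$. Each of its terms is nondecreasing and vanishes at $x_j(i)$. The solutions therefore sum to at most $1$ when $\nu_j=0$ and to at least $1$ when $\nu_j=1$, so exactly one $\nu_j\in[0,1]$ gives a distribution. No two terms on the left of (2) have opposite signs, so we also have
$$x_{j+1}(i)\ge\mathrm e^{-1/m}x_j(i).\tag{3}$$

#### 4.2.1 Regret of Anchored Hedge

Write $\rho_k=\sqrt{n\Lambda/2^k}$.

**Theorem 4.6.** *Algorithm 1 satisfies*
$$\mathbb E\Big[\sum_jg_j(i_j)+\sum_{2^k\le n}f_kM_k\Big]\le\min_i\sum_jg_j(i)+33\sum_{2^k\le n}f_k\rho_k.$$

The key point is that the algorithm makes a profit whenever an anchor moves. Let $V_k=\sum_{j,i}|y^k_{j+1}(i)-y^k_j(i)|$ be the total movement of anchor $k$.

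**Lemma 4.7.**
$$\sum_j\langle g_j,x_j\rangle+4\sum_{k\in\mathcal K}f_kV_k\le\min_i\sum_jg_j(i)+2\rho_0+16\sum_{k\in\mathcal K}f_k\rho_k.$$

*Proof of Theorem 4.6.* The expert $i_j$ has law $x_j$. Fix $k\in\mathcal K$ and an interval of rounds. Let $\overline x(i)$ and $\underline x(i)$ be the maximum and minimum of $x_j(i)$ on this interval. If the first point with $U\le\overline x(i)$ also has $U\le\underline x(i)$, there is no switch in the interval. Since $\sum_i\overline x(i)\ge1$, the probability of a switch is at most $\sum_i(\overline x(i)-\underline x(i))$.

Let $y$ be anchor $k$ at the start of the interval, and let $v(i)$ be the movement of its $i$th coordinate during the interval. Then
$$\overline x\le\mathrm e^{h_k}(y+v),\qquad\underline x\ge\mathrm e^{-h_k}(y-v),\qquad\sum_iy(i)\le\mathrm e.$$
So the probability of a switch is at most
$$2\mathrm e\sinh h_k+2\cosh h_k\sum_iv(i)\le7h_k+4\sum_iv(i).$$

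Divide the $n-1$ steps between rounds into at most $2n/2^k$ blocks of at most $2^k$ consecutive steps. The switches that begin runs of length at least $2^k$ lie in different blocks. Therefore
$$\mathbb EM_k\le1+14h_kn/2^k+4V_k\le15\rho_k+4V_k.$$
For $k\notin\mathcal K$ we have $M_k\le n/2^k\le\rho_k$. Multiply these bounds by $f_k$, add Lemma 4.7, and use $f_0\ge1$. ∎

*Proof of Lemma 4.7.* We use the inequality $b\ln(b/a)\ge b-a$ for $a,b>0$. Suppose a coordinate of anchor $k$ moves from $y$ to $y'$, and let $x'$ be the new value of the same coordinate of the distribution. Then $x'=\mathrm e^{h_k}y'$ if $y'>y$, and $x'=\mathrm e^{-h_k}y'$ if $y'<y$. Since $h_k\le1$, in both cases
$$x'\ln(y'/y)\ge(y'-y)+\tfrac12h_k|y'-y|.$$

Multiply (2) by $x_{j+1}(i)$ and sum over $i$ and $j$. The terms with coefficient $m$ add up to a sum of relative entropies, which is nonnegative. For each $k$, the differences $y'-y$ telescope to at least $-1$. Since $m_kh_k/2=4f_k$, we get
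$$\sum_j\big(\nu_j-\langle g_j,x_{j+1}\rangle\big)\ge4\sum_kf_kV_k-\sum_km_k.$$

Next, fix $i$ and sum (2) over $j$. Since $x_{n+1}(i)\le1$ and $y^k_{n+1}(i)\le\mathrm e$,
$$\sum_j(\nu_j-g_j(i))\le\Lambda\Big(m+\sum_km_k\Big).$$

Finally, (3) gives $\langle g_j,x_j-x_{j+1}\rangle\le1/m$. Combining the three bounds,
$$\sum_j\big(\langle g_j,x_j\rangle-g_j(i)\big)+4\sum_kf_kV_k\le\frac nm+\Lambda m+2\Lambda\sum_km_k=2\rho_0+16\sum_kf_k\rho_k.\qquad∎$$

### 4.3 Putting It Together

*Proof of Theorem 4.5.* Run Algorithm 1 on $\Pi$ with $n=\lfloor T\rfloor$, $f_k=f(2^k)$ and
$$g_j(\pi)=\mathbb E\int_{j-1}^j\ell(t,e_\pi(t))\,dt.$$
Cut each run into stages of lengths $1,2,4,\dots$, the last of which may be interrupted. In a stage of nominal length $2^k$, use the routine of Definition 4.4 for the chosen policy with $L=2^k$.

The sequence of experts does not depend on the agent's transitions, so we may condition on it. A stage of nominal length $2^k$ begins only in a run of length at least $2^k$. Hence the conditional expected loss on $[0,n)$ is at most $\sum_jg_j(i_j)+\sum_kf_kM_k$. The remaining time costs at most $1$, and Theorem 4.6 completes the proof. ∎

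We now bound the shadowing cost for deterministic transitions. The next lemma is an approximate version of the critical length theorems of Denardo (1977) and Dekel and Hazan (2013).

**Lemma 4.8.** *Let $H,W\ge1$ satisfy $\delta(q)\ge1/W$ for all $1\le q\le H$. For all states $s,s'$ and every real $D\ge CW$, some walk from $s$ to $s'$ has duration within $C/H$ of $D$.*

*Proof.* Put $\alpha_j=\lambda_j/\lambda_0$, and consider the lattice of vectors
$$\Big(H\big(n_0+\textstyle\sum_{j\ge1}n_j\alpha_j\big),\ n_1/W,\ \dots,\ n_r/W\Big),\qquad n_0,\dots,n_r\in\mathbb Z.$$
Its dual consists of the vectors
$$\big(q/H,\ W(p_1-q\alpha_1),\ \dots,\ W(p_r-q\alpha_r)\big),\qquad q,p_1,\dots,p_r\in\mathbb Z.$$
Every nonzero dual vector has length at least $1$. This is immediate if $q=0$ or $|q|>H$, and follows from the hypothesis otherwise.

Fix a walk from $s$ to $s'$ that visits all states and has duration $D_0\le C$. Let $b=(r+1)/2$, and apply Theorem 3.1 to the point $(H(D-D_0)/\lambda_0,b,\dots,b)$. We obtain integers with $0\le n_j\le2bW$ for $j\ge1$ and
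$$\Big|\sum_{j\ge0}n_j\lambda_j-(D-D_0)\Big|\le b\lambda_0/H.$$
If $D\ge CW$, this forces $n_0\ge0$. Insert $n_j$ copies of $\mathcal C_j$ into the fixed walk for each $j$. ∎

*Proof of the upper bounds in Theorem 4.1.* To shadow $\pi$ from time $t$, the agent first finishes its current edge, say at time $t_1$. Let $u$ be the first decision time of $\pi$ after $t_1+CW$. By Lemma 4.8, the agent can reach the state that $\pi$ has at time $u$ within $C/H$ of that time. It then follows $\pi$. By (1), this routine costs at most
$$C(W+L/H).\tag{4}$$

If $\delta(q)\ge cq^{-w}$ for all $q$, take $H=L^{1/(1+w)}$ and $W=CH^w$. Then $f(L)=CL^{w/(1+w)}$ is a shadowing cost. Theorem 4.5 gives (a), the "if" part of (b), and the upper bound in (c).

For any MDP of rank at least $2$ and any fixed $H$, some finite $W$ satisfies the hypothesis of Lemma 4.8. Then (4) gives $R(T)\le C(W\sqrt T+T/H)$, with $C$ independent of $H$. Hence $R(T)=o(T)$.

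In rank $1$, the classical argument applies. Let $\gamma$ be the greatest common divisor of the cycle lengths. With $D_0$ as in Lemma 4.8, the numbers $u$ and $t_1+D_0$ are durations of walks with the same endpoints, so their difference is a multiple of $\gamma$. All large multiples of $\gamma$ are nonnegative integer combinations of the $\lambda_j$. The agent can therefore catch $\pi$ exactly in bounded time, and $f$ is constant. ∎

### 4.4 Regret Lower Bounds for Deterministic MDPs

Let $\pi_0$ be a policy that reaches $\mathcal C_0$ and stays on it.

**Lemma 4.9.** $R(T)=\Omega(\sqrt T)$.

*Proof.* Choose an edge $e_0$ of $\mathcal C_0$ that is not in $\mathcal C_1$. Give every other edge the loss rate $1/2$. Give $e_0$ the rate $1$ when $\pi_0$ is not on it and $1/2$ when $\pi_0$ is on it, with one exception. Each time $u$ at which $\pi_0$ enters $e_0$ is followed by a *pulse* $[u+\frac13,u+\frac23)$, during which the rate of $e_0$ is an independent fair bit.

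Consider a traversal of $e_0$ by the agent, and compare its loss with the rate $1/2$. Bits unseen at the start of the traversal contribute zero in expectation. If it starts inside a pulse, it gains at most $1/6$ from that pulse. But it then covers the first third of a time unit after $\pi_0$ leaves $e_0$, which costs $1/6$. Only the last traversal can be cut off by the horizon, so the agent's expected loss is at least $T/2-1$.

A policy that ends on $\mathcal C_1$ loses at most $T/2+C$. The loss of $\pi_0$ is $T/2+O(1)$ plus a sum of $\Theta(T)$ independent symmetric terms $\pm1/6$. The smaller of these two losses has expectation $T/2-\Omega(\sqrt T)$. ∎

The next two lemmas also hold with stochastic transitions, provided $\pi_0$ has a non-random trajectory that ends on a simple cycle with at least two edges. Let $e_0$ be an edge of that cycle.

**Lemma 4.10.** *Suppose $\pi_0$ enters $e_0$ at time $u\ge1$, and let $0<\varepsilon\le1/2$. If the agent does not enter $e_0$ during $[u-\varepsilon,u+\varepsilon]$, then $e(t)\ne e_{\pi_0}(t)$ for at least $\varepsilon$ time in this interval.*

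*Proof.* If the agent is on $e_0$ at some time in $[u,u+\varepsilon]$, it entered before $u-\varepsilon$. It is then on $e_0$ throughout $[u-\varepsilon,u)$, when $\pi_0$ is not. Otherwise it differs from $\pi_0$ throughout $[u,u+\varepsilon]$. ∎

**Lemma 4.11.** *Let $E_1$ be a set of edges outside which some policy spends total time at most $C_1$, and let $0<B<T$. Let $I$ be the time in $[0,B)$ with $e(t)\notin E_1$, and let $J$ be the time in $[B,T]$ with $e(t)\ne e_{\pi_0}(t)$. If $0<b\le1$ and every way of acting has $\mathbb E[I+J]\ge bB$, then $R(T)\ge b^2B/8-C_1$.*

*Proof.* Consider the two loss functions
$$\ell^1(t,e)=\tfrac b4\mathbf 1\{t<B,\ e\notin E_1\},\qquad\ell^2(t,e)=\ell^1(t,e)+\mathbf 1\{t\ge B,\ e\ne e_{\pi_0}(t)\}.$$
They agree before time $B$, so $I$ has the same law under both. If $\mathbb EI\ge bB/2$, the regret under $\ell^1$ is at least $b^2B/8-C_1$. Otherwise $\mathbb EJ\ge bB/2$ under $\ell^2$, while $\pi_0$ loses at most $bB/4$. ∎

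We can now turn a good rational approximation into regret.

**Lemma 4.12.** *If $q\ge\lambda_0$ and $0<\delta(q)\le c$, then $R(Cq/\delta(q))\ge c/\delta(q)$.*

*Proof.* Write $\delta=\delta(q)$, and renumber the cycles so that $\|q\lambda_1/\lambda_0\|=\delta$. Let $E_1$ be the set of edges of $\mathcal C_1$, and put
$$B=\frac{\lambda_1}{2\delta},\qquad T=(q+1)B,\qquad\varepsilon=\frac{\lambda_0}{8q}.$$
By Lemma 4.11, it suffices to show that every trajectory has $I+J\ge cB$.

For small $\delta$, the policy $\pi_0$ is on $\mathcal C_0$ from time $B$ onward. It enters $e_0$ at the times $u_0+i\lambda_0$, $i\ge0$, where $u_0\le C$. If the agent never enters $e_0$ during $[B,T]$ within $\varepsilon$ of such a time, Lemma 4.10 gives
$$J\ge\varepsilon(qB/\lambda_0-2)\ge B/8-1.$$

Otherwise the agent enters $e_0$ at a time $t\in[B,T]$ with
$$\|q(t-u_0)/\lambda_0\|\le1/8.\tag{5}$$
Split its walk up to time $t$ into the edges entered before $B$ and the rest. Decompose each part into simple cycles and a path.

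- Every simple cycle other than $\mathcal C_1$ has an edge outside $E_1$, so the first part contains at most $I+1$ such cycles. If it contains $n$ copies of $\mathcal C_1$, then $n\lambda_1=B+O(I+1)$. Hence $n\delta=\frac12+O(\delta(I+1))$.
- Similarly, the second part contains at most $J$ cycles other than $\mathcal C_0$.
- The two paths join into a walk of $O(1)$ edges with the same endpoints as the walk of $\pi_0$ up to time $u_0$. Closing both walks with the same path to $s_0$ shows that their durations differ by a signed sum of $O(1)$ cycle lengths.

Modulo $1$, each cycle contributes at most $\delta$ in absolute value to $q(t-u_0)/\lambda_0$, and $\mathcal C_0$ contributes nothing. Therefore
$$q(t-u_0)/\lambda_0\equiv\tfrac12+O(\delta(I+J+1))\pmod1.$$
Together with (5), this gives $I+J+1\ge c/\delta$. ∎

*Proof of the remaining parts of Theorem 4.1.* Suppose $R(T)=O(T^{w/(1+w)})$. For every $q$ covered by Lemma 4.12 we get $1/\delta(q)\le C(q/\delta(q))^{w/(1+w)}$, which means $\delta(q)\ge cq^{-w}$. For the other $q$, the value $\delta(q)$ is bounded below. This proves (b).

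If $0<w<\omega$, then $\delta(q)\le q^{-w}$ for infinitely many $q$. At the corresponding horizons $T=Cq/\delta(q)$, Lemma 4.12 gives $R(T)\ge cT^{w/(1+w)}$. Together with Lemma 4.9, this proves (c). ∎

*Proof of Corollary 4.2.* (i) In a strongly connected graph, the incidence vectors of the directed cycles span the space of circulations, which has dimension $|S||A|-|S|+1\ge3$. So we may assume that those of $\mathcal C_0,\mathcal C_1,\mathcal C_2$ are linearly independent. Then $(\lambda_1/\lambda_0,\lambda_2/\lambda_0)$ avoids any given null set for almost all $\tau$. Since $\sum_qq^{-3/2}<\infty$, the Borel–Cantelli lemma gives $\inf_qq^{3/4}\delta(q)>0$ for almost all $\tau$.

(ii) By Theorem 3.2, we may take $w=3/4$ if the rank is at least $3$, and any $w>1$ if it is $2$.

(iii) In each state, let one action move to the other state in time $1$, and let the other stay for time $2\alpha$, with $\alpha>1$ irrational. Then $\delta(q)=\|q\alpha\|$. The growth exponent is therefore $1-1/\mu$, where $\mu=1+\omega$ is the irrationality exponent of $\alpha$. By the standard continued fraction construction, $\mu$ takes every value in $[2,\infty]$. ∎

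### 4.5 The Unit Square

*Proof of Theorem 4.3.* Let $\mathcal C_0$ go back and forth along a side. Going back and forth along a diagonal shows that $\delta(q)\ge\|q\sqrt2\|\ge1/(4q)$, so the upper bound follows from Theorem 4.1(a).

For the lower bound we may assume $T=2^K$. We plant weak trends at all $K$ scales. They will be too weak for the agent to exploit, but together they separate two policies by about $\sqrt{TK}$.

**The losses.** Name the corners $p_0=s_0,p_1,p_2,p_3$ in cyclic order. Let $\pi_+$ shuttle between $p_0$ and $p_1$. Let $\pi_-$ take the diagonal to $p_2$ and then shuttle between $p_2$ and $p_3$. The agent is *astray* at time $t$ if it occupies the current edge of neither policy. Let $I$ be its total time astray.

Let $\xi_0,\dots,\xi_{T-1}$ be independent uniform signs. For $1\le k\le K$, partition the indices into *$k$-blocks* of $2^k$ consecutive integers, and let $Q_k(n)$ be the $k$-block containing $n$. For a block $Q$, let $\sigma_Q\in\{-1,0,1\}$ be the sign of the sum of the $\xi_n$ over its first half. For a small constant $\kappa\le1/8$, put
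$$g_n=\kappa\Big(\xi_n+\frac1{\sqrt K}\sum_{k=1}^K2^{-k/2}\sigma_{Q_k(n)}\mathbf 1\{n\text{ is in the second half of }Q_k(n)\}\Big),\qquad G=\sum_ng_n.$$
Then $|g_n|\le4\kappa$, the variable $g_n$ depends only on $\xi_0,\dots,\xi_n$, and $G$ is symmetric. The constants $c,C$ below do not depend on $\kappa$.

The loss rate is $1/2$ on the current edges of $\pi_+$ and $\pi_-$, and $1$ on all other edges. During the $n$th *pulse* $[n+\frac13,n+\frac23)$, we add $g_n$ on the current edge of $\pi_+$. Let $o_n$ be the fraction of this pulse that the agent spends on that edge. The two policies lose $T/2+G/3$ and $T/2$, so the expected regret is at least
$$\tfrac12\mathbb EI+\tfrac13\mathbb E\sum_ng_no_n+\tfrac16\mathbb E|G|.\tag{6}$$

**Step 1: the policies are far apart.** Let $X=\sum_n\xi_n$. For a $k$-block $Q$, the quantity $\mathbb E[\sigma_QX]$ is the expected absolute value of a sum of $2^{k-1}$ signs, so it is at least $c2^{k/2}$. Summing over all blocks gives $\mathbb E[GX]\ge c\kappa T\sqrt K$.

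The $\sigma_Q$ of one level are independent and centered, so the triangle inequality over levels gives $(\mathbb EG^2)^{1/2}\le2\kappa\sqrt{TK}$. For any $\beta>0$ we have $|X|\le\beta\sqrt T+X^2/(\beta\sqrt T)$. Since $\mathbb EX^4\le3T^2$, the Cauchy–Schwarz inequality gives
$$c\kappa T\sqrt K\le\beta\sqrt T\,\mathbb E|G|+2\sqrt3\,\kappa T\sqrt K/\beta.$$
Taking $\beta$ to be a large constant yields $\mathbb E|G|\ge c\kappa\sqrt{TK}$.

**Step 2: the number of diagonals determines the phase.** Let $d_n$ be the number of diagonals the agent has entered by time $n+\frac13$, and put $z_n=\mathbf 1\{\|d_n\sqrt2\|<1/5\}$. For $4\le n\le T-3$, let $I_n$ be the time astray in $[n-2,n+3]$. This interval contains every traversal that meets the $n$th pulse, and $\sum_nI_n\le5I$.

An edge entered after $d$ diagonals is entered at a time congruent to $d\sqrt2$ modulo $1$. If it is entered after time $\sqrt2$, its traversal is astray

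- for at least $\|d\sqrt2\|$ time if the edge joins $p_0$ and $p_1$;
- for at least $\|(d-1)\sqrt2\|$ time if it joins $p_2$ and $p_3$;
- throughout, in all other cases.

Writing $\varepsilon_d=\min\{\|d\sqrt2\|,\|(d-1)\sqrt2\|\}$, we conclude that
$$I_n\ge\varepsilon_{d_n}.\tag{7}$$

Suppose $I_n<1/5$. Then every traversal that meets the $n$th pulse begins less than $1/5$ away from a time at which $\pi_+$ or $\pi_-$ enters the same edge. If one of them matches $\pi_+$ in this way, it covers the whole pulse, and $o_n=z_n=1$. Otherwise $o_n=0$ and $\|(d_n-1)\sqrt2\|<1/5$, so $z_n=0$ because $\|\sqrt2\|>2/5$. Consequently
$$\sum_n|o_n-z_n|\le C(I+1).\tag{8}$$

**Step 3: long stays are expensive.** Let $T_d=|\{n:d_n=d\}|$ and $D=\max_nd_n$. Then $D\le\min\{I+2,T\}$, and (7) gives $\sum_dT_d\varepsilon_d\le C(I+1)$.

If $D\ge2$, the points $d\sqrt2$ with $0\le d\le D$ are $1/(4D)$-separated modulo $1$. Comparison with the harmonic series gives $\sum_{d=2}^D1/\varepsilon_d\le CDK$. Treating $d=0,1$ separately and applying Cauchy–Schwarz to the other terms, we get
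$$\sum_d\sqrt{T_d}\le2\sqrt T+C(I+1)\sqrt K.$$

Let $N_k$ be the number of $k$-blocks on which $d_n$ is not constant. Each set $\{n:d_n=d\}$ is an interval, so it meets at most two such blocks. Hence $2^kN_k\le\sum_d\min\{T_d,2^{k+1}\}$, and
$$\sum_k2^{k/2}N_k\le C\sum_d\sqrt{T_d}\le C\sqrt T+C(I+1)\sqrt K.\tag{9}$$

**Step 4: the trends cannot be exploited.** The variable $z_n$ depends only on $\xi_0,\dots,\xi_{n-1}$ and the agent's randomness. Thus $\mathbb E[\xi_nz_n]=0$. Likewise, $\mathbb E[\sigma_Qz_b]=0$ if $b$ is the first index of a $k$-block $Q$. Subtracting $z_b$ from each $z_n$, we obtain
$$\Big|\mathbb E\Big[\sigma_Q\sum_{n\text{ in the second half of }Q}z_n\Big]\Big|\le2^k\Pr[d_n\text{ is not constant on }Q].$$
By (9), it follows that $\mathbb E\sum_ng_nz_n\ge-C\kappa(\mathbb EI+\sqrt T)$. With (8) and Step 1, the expression (6) is at least
$$(\tfrac12-C\kappa)\,\mathbb EI-C\kappa\sqrt T+c\kappa\sqrt{TK}.$$
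For a sufficiently small constant $\kappa$, this is $\Omega(\sqrt{T\log T})$. ∎

## 5 Stochastic Transitions

For stochastic transitions we adopt the assumption of Chandrasekaran and Tewari.

**Assumption 5.1.** Some state $s^*$ has a do-nothing action, which returns to $s^*$ with probability $1$. We write $\lambda$ for its duration.

Waiting changes the clock only by multiples of $\lambda$. To change its phase modulo $\lambda$, the agent may have to rely on detours whose durations it cannot choose.

**Theorem 5.2.** *Let Assumption 5.1 hold.*

*(a) If every closed walk through $s^*$ has duration in $\lambda\mathbb Q$, then $R(T)=O(\sqrt T)$.*

*(b) If some such walk has duration $\alpha\lambda$, where $w\ge1$ and $\inf_qq^w\|q\alpha\|>0$, then $R(T)=O(T^{2w/(2w+1)})$.*

*In particular, $R(T)\le T^{2/3+o(1)}$ whenever the durations are algebraic.*

**Theorem 5.3.** *There is a four-state timed MDP that satisfies Assumption 5.1, has durations in $\mathbb Z[\sqrt2]$, and has $R(T)=\Theta(T^{2/3})$.*

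We first bound the time needed to set the phase.

**Lemma 5.4.** *In case (b), let $z\in\mathbb R$ and $0<\varepsilon\le1/4$. An agent at $s^*$ can reach, in expected time at most $C\varepsilon^{-2w}$, a decision time $t$ at $s^*$ with $\|t/\lambda-z\|\le\varepsilon$.*

*Proof.* The agent repeats the following excursion. It attempts the given closed walk, and if a transition deviates, it returns to $s^*$ by a fixed strategy of finite expected duration. The durations of the excursions, divided by $\lambda$, are independent copies of a variable $X$ with finite mean and $\Pr[X=\alpha]>0$. With $\varphi(q)=\mathbb E\,\mathrm e^{2\pi iqX}$, we have
$$|1-\varphi(q)|\ge\Pr[X=\alpha]\,(1-\cos2\pi q\alpha)\ge c\|q\alpha\|^2.$$
The points $q\alpha$ with $0\le q\le H$ are $cH^{-w}$-separated modulo $1$. Therefore $\sum_{1\le q\le H}\|q\alpha\|^{-2}\le CH^{2w}$.

By rescaling a fixed smooth bump, choose a real function $F$ on $\mathbb R/\mathbb Z$ that has mean $1$, is supported within $\varepsilon$ of $z$, and satisfies $|\hat F(q)|\le C(1+\varepsilon|q|)^{-2w-1}$. Define the real function
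$$\psi(x)=\sum_{q\ne0}\frac{\hat F(q)}{1-\varphi(q)}\,\mathrm e^{2\pi iqx}.$$
Summing over dyadic ranges of $|q|$ shows that the series converges absolutely and that $|\psi|\le C\varepsilon^{-2w}$. Moreover,
$$\mathbb E\,\psi(x+X)-\psi(x)=1-F(x).$$
So each excursion that starts outside the target arc increases $\psi(t/\lambda)$ by $1$ in expectation. By optional stopping, the expected number of excursions is at most $2\sup|\psi|$. Wald's identity converts this into the stated bound on time. ∎

### 5.1 Algorithm

We use the algorithm of Theorem 4.5 with the following shadowing routine, adapted from the Switch_Policy procedure of Chandrasekaran and Tewari. The agent privately simulates a fresh run of $\pi$ from time $0$, which we call the *reference run*. Let $W$ be a sufficiently large constant multiple of $\varepsilon^{-2w}$.

> **Algorithm 2 (Shadowing $\pi$ with precision $\varepsilon$).**
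> Go to $s^*$. Then repeat the following attempt, where $t_1$ denotes the time at which the attempt starts.
>
> 1. Extend the reference run to its first decision time $u\ge t_1+W$, and let $s$ be its state at that time. Let $d$ be the duration of a fixed path from $s^*$ to $s$.
> 2. Apply Lemma 5.4 with $z=(u-d)/\lambda$.
> 3. If this ends by time $t_1+W/2$, wait until the clock is within $\lambda\varepsilon$ of $u-d$, and attempt the path. If the path is completed, the attempt *succeeds*, and the agent follows $\pi$ from then on.
> 4. If the attempt has not succeeded, return to $s^*$ and wait until time $u$ has passed.

### 5.2 Analysis

*Proof of Theorem 5.2.* Consider case (b), and suppose Algorithm 2 starts at time $t$ and is never interrupted. By Markov's inequality, step 2 ends in time with probability at least $1/2$. So, given the past, each attempt succeeds with probability at least $c$ and has expected duration at most $CW$. The time $u$ of the successful attempt therefore satisfies $\mathbb E[u-t]\le CW$.

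At the moment of success, the reference run has been generated only up to time $u$. Define the rest of it to be the agent's subsequent trajectory, shifted to begin at $u$. Every transition of the reference run is then a fresh draw from $P$, so the reference run has the law of a run of $\pi$.

By (1), the agent and the reference run occupy different edges for at most $(u-t)+C\varepsilon L$ time in $[t,t+L]$. Thus the routine costs at most $C(\varepsilon^{-2w}+\varepsilon L)$. Taking $\varepsilon=\frac14L^{-1/(2w+1)}$ gives the shadowing cost $f(L)=CL^{2w/(2w+1)}$, and Theorem 4.5 proves (b).

In case (a), let $\Gamma\subset\mathbb R/\lambda\mathbb Z$ be the set of durations of closed walks through $s^*$. Each simple cycle length is a difference of two such durations, so it lies in $\lambda\mathbb Q$. Hence $\Gamma$ is finite. It is closed under addition, so it is a group.

Whenever the agent is at $s^*$ at a time $t'$, the number $u-d-t'$ is a difference of durations of two walks from $s_0$ to $s$. Extending both to closed walks through $s^*$ shows that it lies in $\Gamma$. The agent can attempt a fixed closed walk representing this element, returning to $s^*$ and trying again after a failure. So step 2 can be performed with $\varepsilon=0$ in bounded expected time, and $f$ is constant. This proves (a).

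For algebraic durations, either (a) applies or, by Theorem 3.2, (b) applies with every $w>1$. ∎

### 5.3 Regret Lower Bound for Stochastic MDPs

*Proof of Theorem 5.3.* The states are $s_0=s^*$, $v$, $v_+$ and $v_-$. At $s^*$ there are three actions, each of duration $1$:

- *wait* stays at $s^*$;
- *shuttle* leads to $v$;
- *gamble* leads to $v_+$ or $v_-$, with probability $1/2$ each.

Every action returns from $v$ to $s^*$ in time $1$, and from $v_\pm$ to $s^*$ in time $3\pm\sqrt2$. Theorem 5.2(b), with $\alpha=4+\sqrt2$ and $w=1$, gives the upper bound.

For the lower bound, draw the outcomes of all gambles in advance as independent signs, and let $Z_n$ be the sum of the first $n$. Including the returns to $s^*$, the first $n$ gambles take time $4n+\sqrt2Z_n$. An agent at $s^*$ after $n$ gambles therefore has a clock congruent to $\sqrt2Z_n$ modulo $1$.

Let $q$ be a large denominator of a convergent of $\sqrt2$, so that $\delta=\|q\sqrt2\|\in[1/(4q),1/q]$. Put
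$$n^*=\lfloor1/(4\delta^2)\rfloor,\qquad B=4n^*=\Theta(q^2),\qquad T=(q+1)B=\Theta(q^3).$$
For a constant $\eta>0$, let $n_\pm=n^*\pm\lfloor\eta n^*\rfloor$. Let $\mathcal E$ be the event that
$$\tfrac14\le\delta|Z_n|\le\tfrac34\quad\text{for all }n\in[n_-,n_+].$$
By the central limit theorem, $\Pr[3/8\le\delta|Z_{n^*}|\le5/8]$ is bounded below. By Kolmogorov's inequality, the probability that $\delta|Z_n-Z_{n^*}|>1/8$ for some $n\in[n_-,n_+]$ is at most $32\eta$. So $\Pr[\mathcal E]\ge c$ for a small fixed $\eta$. On $\mathcal E$, the first $n_\pm$ gambles take time $(1\pm\eta+o(1))B$, because $1/\delta=o(B)$.

We apply Lemma 4.11. Let $\pi_0$ always shuttle, let $e_0$ be the shuttle edge, and let $E_1$ consist of the gamble edge and all edges out of $v_\pm$. We claim that $I+J\ge cB$ on $\mathcal E$.

If the agent never enters $e_0$ during $[B,T]$ within $1/(8q)$ of an even integer, Lemma 4.10 gives $J\ge B/16-1$. Otherwise it does so at some time $t$, after $n$ gambles. Then $\|\delta Z_n\|=\|qt\|\le1/8$, so $n\notin[n_-,n_+]$ on $\mathcal E$. There are two cases.

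- If $n<n_-$, the agent spends at most $(1-\eta/2)B$ time in $E_1$ before time $B$. Hence $I\ge\eta B/2$.
- If $n>n_+$, it spends at least $(1+\eta/2)B$ time in $E_1$ before time $t$. Hence $J\ge\eta B/2$.

This proves the claim, and so $R(T)\ge cB=\Omega(T^{2/3})$ at these horizons. Consecutive denominators $q$ differ by a factor of at most $3$. Since $R$ is nondecreasing, the bound extends to all large $T$. ∎

## 6 Conclusion

Exact catching is not needed for $\sqrt T$ regret in communicating MDPs. It is enough to shadow a policy for time $L$ at a cost slightly below $\sqrt L$. With real durations and deterministic transitions, this is possible for almost all instances, and in general the growth exponent is determined by how nearly the cycle lengths share a divisor. With stochastic transitions, full information can cost $T^{2/3}$ even when a do-nothing action is available.

Several questions remain. Our bounds for the unit square differ by a factor of $\sqrt{\log T}$. Theorem 4.1(c) describes the worst horizons, and we have not determined $R(T)$ at every horizon when $\omega>1$. Our algorithm keeps a weight for every policy, so it is not efficient in $|S|$. Finally, we do not have a formula for the exponent of every stochastic instance, or any result for bandit feedback.
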